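\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathbb A}
\newcommand{\cP}{\mathcal P}
\newcommand{\cK}{\mathcal K}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\NN}{\mathcal{NN}}
\newcommand{\sH}{\mathsf H}
\newcommand{\eps}{\varepsilon}
\newcommand{\esol}{\varepsilon_{\mathrm{sol}}}
\newcommand{\eopt}{\varepsilon_{\mathrm{opt}}}
\DeclareMathOperator{\clip}{clip}

\title[Sharp Stability and Optimal Learning Rates for MFGs]{Sharp Stability and Optimal Learning Rates for Families of Finite-State Mean-Field Games}
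\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The flow map of a family of finite-state mean-field games (MFGs) sends a time, an initial distribution and a cost parameter to the equilibrium value function. Hofgard, Cohen and Lauri\`ere proved that this map is Lipschitz. They deduced that ReLU networks learn it from $n$ samples with excess risk $\mathcal O(n^{-1/(d+k+4)}\log n)$, for $d$ states and $k$ parameters. We sharpen both results. Under weaker hypotheses, we obtain a Lipschitz constant that is polynomial in $d$ and the horizon and is optimal up to an absolute factor. When the transition rates are bounded below, we obtain one that depends on neither. Under the original hypotheses, we show that the minimax excess risk is $n^{-4/(d+2k-1)}$ up to logarithms, for all $(d,k)\ne(2,1)$, and that a ReLU network estimator attains it. For families whose coefficients are computed by small networks, including the standard quadratic benchmark, the same estimator has risk $\mathrm{poly}(d,k)/n$.
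\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Mean-field games (MFGs) \cite{HMC,LL} describe Nash equilibria in a continuum of interchangeable players. On a finite state space, an equilibrium solves a forward--backward system of ordinary differential equations, which is well posed when the costs are monotone \cite{GMS,BC,CP,CD}. Every change in the initial distribution or the costs calls for a new solution of this system.

Hofgard, Cohen and Lauri\`ere \cite{HCL} proposed to learn all these solutions at once, by fitting a neural network to the \textbf{flow map} $\Phi(t,\eta,\kappa)$. This is the value function at time $t$ of the game with initial distribution $\eta$ on $d$ states and cost parameter $\kappa\in\R^k$. Their main theorem \cite[Theorem 4.1]{HCL} states that $\Phi$ is Lipschitz if the Hamiltonian is smooth and strongly concave and the couplings are monotone and $C^{1,1}$. The proof uses Gronwall's inequality, which gives a constant that is exponential in $d$ and the horizon $T$. They then treat $\Phi$ as a generic Lipschitz function. This yields accuracy $\eps$ at width $\mathcal O(\eps^{-(d+k+3/2)})$, and excess risk $\mathcal O(n^{-1/(d+k+4)}\log n)$. We determine the correct order of the Lipschitz constant, the network size and the risk.

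\medskip\noindent\textbf{Main Contributions.}
\begin{itemize}
\item \textbf{Regularity:} The value function is Lipschitz in $\eta$ with constant $\mathcal O(dT^3)$ and in the terminal cost with constant $\mathcal O(dT^2)$, for $T\ge1$. Both orders are attained. If the rates are bounded below, the constants can be taken independent of $d$ and $T$. We need neither differentiable couplings nor a strongly concave Hamiltonian (Theorem~\ref{thm:reg}).
\item \textbf{Parametric complexity:} Under the hypotheses of \cite{HCL}, accuracy $\eps$ is reached with $\eps^{-(d+2k-1)/2}$ nonzero weights, up to logarithms. The exponent is optimal for networks of polylogarithmic depth with polynomially bounded weights (Theorems~\ref{thm:approx} and~\ref{thm:lower}).
\item \textbf{Generalization error:} Under the same hypotheses, a multilevel training procedure has excess risk $n^{-4/(d+2k-1)}$ up to logarithms, when $(d,k)\neq(2,1)$. No method based on $n$ solved games does better, even if it selects them adaptively (Theorems~\ref{thm:gen} and~\ref{thm:lower}).
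\item \textbf{Structured families:} If the coefficients of the game are computed by small networks, the risk is $\mathrm{poly}(d,k,T)/n$ (Theorem~\ref{thm:struct}). This covers the quadratic benchmark of \cite{HCL}, for which the earlier bound is $\mathcal O(n^{-1/(2d+4)}\log n)$.
\end{itemize}

\noindent\textbf{Operator Learning.}
Generic operators of finite smoothness are expensive both to represent \cite{LS} and to learn \cite{KLM}, so better rates must come from the underlying equation. One established way to use the equation is to let a network emulate a solver. For characteristics of transport equations, see \cite{LP} and especially \cite{Da}, where fixed-point iterations are emulated. We follow this idea, with two additions. First, $\kappa$ is constant along a trajectory, so it can be processed once, and the time variable then costs only logarithmic factors. Second, solver labels carry no statistical noise. We exploit this by combining networks trained at different accuracies, in the spirit of the multiscale aggregation that Daskalakis and Golowich \cite{DG} use for realizable online regression.

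\medskip\noindent\textbf{Related Work.}
The closest work is \cite{HCL}. Its current version also lets the running costs depend on $\kappa$, and we work in that generality. Like \cite{HCL}, we start from the Lasry--Lions duality argument in the form of \cite[Proposition 5]{CP}. The $C^{1,1}$ dependence on $\eta$ for a single game is also due to \cite{CP}. Horizon-uniform estimates for monotone games on a fixed state space appear in \cite{GMS,CarP,CirP,CZ}. We borrow their combination of duality and mixing, and make the constants explicit and independent of the number of states.

On the learning side, \cite{CLZ} solves the master equation for fixed costs, \cite{FKY} gives learning guarantees for linear--quadratic MFGs in Hilbert spaces, and \cite{Th} studies parameter calibration under a contraction hypothesis. None of these determines the minimax rate for the flow map. Finally, the proof of Theorem~\ref{thm:struct} uses damped Picard iteration. Using exploitability as a Lyapunov function goes back to \cite{HS,Pe}, and convergence rates for monotone MFG solvers are proved in \cite{YCLZ,BEVZ}. We prove the version that we need, with inexact steps and polynomial constants.

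\medskip\noindent\textbf{Organization.}
Section~\ref{sec:bg} introduces the games and our assumptions, and Section~\ref{sec:method} the estimator. Section~\ref{sec:thm} states the results, which Section~\ref{sec:ex} applies to two examples. The proofs are in Appendices~\ref{app:proofs} and~\ref{app:picard}.

\section{Background}\label{sec:bg}

Throughout, $d\ge2$, $k\ge1$, and $\cP\subset\R^d$ is the probability simplex on $[d]=\{1,\dots,d\}$. We write $|\cdot|$ for the Euclidean norm and $\clip_r$ for coordinatewise projection onto $[-r,r]$. For $v\in\R^d$, let $[v]:=\frac12(\max_xv_x-\min_xv_x)$. Then $|\langle v,m\rangle|\le[v]\,\|m\|_1$ whenever $\sum_xm_x=0$.

\subsection{Finite-State MFGs}

\noindent\textbf{Controls and costs.}
A player in state $x$ selects jump rates $a=(a_y)_{y\ne x}\in\A^{d-1}$, where $\A=[a_l,a_u]\subset[0,\infty)$. If the population follows the flow $\mu$, the player pays $f(x,a)+F_x(\mu(t))$ per unit time and $g_x(\mu(T))$ at time $T$. The Hamiltonian is
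\[
H(x,p):=\min_{a\in\A^{d-1}}\{f(x,a)+a\cdot p\},\qquad p\in\R^{d-1}.
\]
We always assume that $f$ is continuous and that the minimizer $\gamma^*(x,p)$ is unique. Then $H(x,\cdot)$ is $C^1$ and $D_pH=\gamma^*$.

\medskip\noindent\textbf{Forward-backward ODE system.}
For $v\in\R^d$, put $\Delta_xv:=(v_y-v_x)_{y\ne x}$ and $\sH(v)_x:=H(x,\Delta_xv)$. Let $Q(v)$ be the generator matrix with off-diagonal entries $\gamma^*_y(x,\Delta_xv)$, so that $D\sH=Q$. Equilibria are described by the \textbf{MFG system}
\begin{equation}\label{eq:mfg}
\begin{cases}
-\dot u=\sH(u)+F(\mu),\quad u(T)=g(\mu(T)),&\textbf{(HJB)}\\
\phantom{-}\dot\mu=Q(u)^\top\mu,\quad \mu(0)=\eta.&\textbf{(KFP)}
\end{cases}
\end{equation}

\begin{assumption}\label{as:basic}
There are $\lambda,R>0$ and $L_F,L_g\ge0$ with the following properties.
\begin{enumerate}
\item[(a)] Every solution of \eqref{eq:mfg} satisfies $2[u(t)]\le R$, and for $p,p'\in[-R,R]^{d-1}$,
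\begin{equation}\label{eq:coco}
H(x,p')\le H(x,p)+\gamma^*(x,p)\cdot(p'-p)-\tfrac\lambda2|\gamma^*(x,p')-\gamma^*(x,p)|^2 .
\end{equation}
\item[(b)] For $\phi\in\{F,g\}$ and $\mu,\nu\in\cP$,
\[
\langle\phi(\mu)-\phi(\nu),\mu-\nu\rangle\ge0,\qquad\|\phi(\mu)-\phi(\nu)\|_\infty\le L_\phi\|\mu-\nu\|_1 .
\]
\end{enumerate}
\end{assumption}

Value functions are bounded by $\|g\|_\infty+T\|f\|_\infty+T\|F\|_\infty$. If $f(x,\cdot)$ is $\lambda$-strongly convex, then \eqref{eq:coco} holds for every $R$, by the quadratic growth of $a\mapsto f(x,a)+a\cdot p'$ around its minimizer. If instead $-C\le D^2_{pp}H\le-c<0$ on the cube, as in \cite{HCL}, then \eqref{eq:coco} holds with $\lambda=c/C^2$. Adding \eqref{eq:coco} to its counterpart with $p$ and $p'$ exchanged shows that $\gamma^*(x,\cdot)$ is $1/\lambda$-Lipschitz on the cube. Solutions of \eqref{eq:mfg} exist by the usual Schauder argument \cite[Section 7.2]{CD}, and uniqueness is contained in Theorem~\ref{thm:reg}.

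\subsection{Flow Maps}

A \emph{family} is a collection of costs $(f_\kappa,F_\kappa,g_\kappa)$ indexed by a nonempty compact set $\cK\subset\R^k$. Its \textbf{flow map} is
\[
\Phi:\mathcal Z:=[0,T]\times\cP\times\cK\to\R^d,\qquad\Phi(t,\eta,\kappa):=u^{\eta,\kappa}(t).
\]
The \emph{coefficients} of the family are the scalar components $\psi_\kappa(z)$ of $H_\kappa$, $\gamma^*_\kappa$, $F_\kappa$ and $g_\kappa$. Here $z$ ranges over $\Omega=[-R,R]^{d-1}$ for the first two and over $\Omega=\cP$ for the last two. We call $\psi$ \emph{$B$-regular} if $|\psi|\le B$ and, on $\Omega\times\cK$,
\begin{align*}
|\psi_\kappa(z)-\psi_{\kappa'}(z')|&\le B(|z-z'|+\|\kappa-\kappa'\|_\infty),\\
|\psi_\kappa(z+h)+\psi_\kappa(z-h)-2\psi_\kappa(z)|&\le B|h|^2 .
\end{align*}

\begin{assumption}\label{as:smooth}
Assumption~\ref{as:basic} holds with constants independent of $\kappa$. Moreover, $\cK\subset[-B,B]^k$, the numbers $a_u,1/\lambda,R,L_F,L_g$ are at most $B$, and all coefficients are $B$-regular.
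\end{assumption}

The hypotheses of \cite[Assumptions 2.1 and 2.2]{HCL}, whose constants are uniform in $\kappa$, imply Assumption~\ref{as:smooth} for some $B$. Our last assumption is an alternative to it, in which representability replaces smoothness. The size of a network is defined in Section~\ref{sec:method}.

\begin{assumption}\label{as:struct}
There are $\Gamma\ge2$ and $q\in[0,1)$ such that the following hold, with constants independent of $\kappa\in\cK\subset[-\Gamma,\Gamma]^k$.
\begin{enumerate}
\item[(a)] Each $f_\kappa(x,\cdot)$ is $\lambda$-strongly convex, $F_\kappa$ and $g_\kappa$ satisfy Assumption~\ref{as:basic}(b), and $R\ge2+2(\|g_\kappa\|_\infty+T\|f_\kappa\|_\infty+T\|F_\kappa\|_\infty)$.
\item[(b)] The numbers $d,k,T,a_u,1/\lambda,R,L_F,L_g$ and the sup norms of the costs are at most $\Gamma$.
\item[(c)] For every $\delta\in(0,\frac12]$, each coefficient is uniformly within $\delta$, on $\Omega\times\cK$, of a ReLU network of size at most $\Gamma\delta^{-q}$ and depth at most $\Gamma\log(1/\delta)$.
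\end{enumerate}
\end{assumption}

\section{Learning Flow Maps for MFGs}\label{sec:method}

\noindent\textbf{Sampling method.}
We observe independent inputs $x_1,\dots,x_n$, $n\ge2$, drawn from an arbitrary distribution $\rho$ on $\mathcal Z$. In particular, the times may lie on a grid. A numerical solver supplies labels with $\|y_i-\Phi(x_i)\|_\infty\le\esol\le1$. The \emph{excess risk} of a measurable estimator $\widehat\Psi$ is
\[
\cR(\widehat\Psi):=\E\int_{\mathcal Z}|\widehat\Psi-\Phi|^2\,d\rho .
\]

\noindent\textbf{Architecture.}
We use feedforward ReLU networks. A network has \emph{size} at most $S$ if $S$ bounds its number of neurons (inputs and outputs included), its number of nonzero parameters, and the absolute values of these parameters. The class $\NN(S,L)$ consists of the networks $\R^{1+d+k}\to\R^d$ of size at most $S$ with at most $L$ hidden layers. Thus we constrain sparsity, as in \cite{SH}, whereas \cite{HCL} constrains a product of matrix norms.

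\medskip\noindent\textbf{Training method.}
Fix $Z\ge1$ that bounds both $\|\Phi\|_\infty$ and the sup norm of the points of $\mathcal Z$, and set $\eps_j:=2^{-j}Z$. At level $j$ we use a class $\cF_j$ that approximates $\Phi$ to accuracy $\eps_j$, together with the convex loss
\[
\ell_j(y,y'):=(\|y-y'\|_\infty-2\eps_j)_+^2 .
\]
Algorithm~\ref{alg} lets level $j$ correct the coarser levels by at most $18\eps_j$. This limits the harm done by overfitting in the large classes. The output is again a ReLU network.

\begin{algorithm}[h]
\caption{Multilevel Learning of the Flow Map}\label{alg}
\begin{algorithmic}[1]
\Require Samples $(x_i,y_i)_{i\le n}$, classes $\cF_j$, target accuracy $\eps_*\in(0,1]$ with $\eps_*\ge\esol$
\State $J\gets\max\{j\ge0:\eps_j\ge\eps_*\}$ and $\Psi_0\gets0$
\For{$j=1,\dots,J$}
\State Choose $\Psi_j\in\cF_j$ minimizing $\frac1n\sum_i\ell_j(\Psi(x_i),y_i)$ up to an error $\eopt$
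\EndFor
\State \Return $\widehat\Psi_n:=\sum_{j=1}^J\clip_{18\eps_j}(\Psi_j-\Psi_{j-1})$
\end{algorithmic}
\end{algorithm}

\section{Theoretical Guarantees}\label{sec:thm}

All of our upper bounds rest on the following regularity result. It compares an equilibrium with an arbitrary pair of curves.

\begin{theorem}[Regularity]\label{thm:reg}
Under Assumption~\ref{as:basic}, let $(u,\mu)$ solve \eqref{eq:mfg}. Let $(\tilde u,\tilde\mu):[0,T]\to\R^d\times\cP$ be absolutely continuous with $2[\tilde u]\le R$, and put
\begin{align*}
\alpha&:=\|\tilde\mu(0)-\eta\|_1+\int_0^T\|\dot{\tilde\mu}-Q(\tilde u)^\top\tilde\mu\|_1\,dt,\\
\beta&:=\|\tilde u(T)-g(\tilde\mu(T))\|_\infty+\int_0^T\|\dot{\tilde u}+\sH(\tilde u)+F(\tilde\mu)\|_\infty\,dt .
\end{align*}
\begin{enumerate}
\item[(i)] With $\Lambda:=L_g+TL_F$ and $M:=4dT/\lambda$,
\[
\sup_t\|\tilde u(t)-u(t)\|_\infty\le2(1+\Lambda M)(\Lambda\alpha+\beta).
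\]
\item[(ii)] If $a_l>0$, then with $\Lambda_*:=L_g+L_F/a_l$ and $M_*:=16/(\lambda a_l)$,
\[
\sup_t\|\tilde u(t)-u(t)\|_\infty\le82(1+\Lambda_*M_*)^2(\Lambda_*\alpha+\beta).
\]
\item[(iii)] Let $d\ge3$ and $a_l=0<a_u$. For all $T,\lambda,L_F,L_g$, there is a game satisfying Assumption~\ref{as:basic} for which the Lipschitz constants of $\eta\mapsto u(0)$ and $g\mapsto u(0)$, in the norms above, are at least $\Lambda(1+\Lambda M)/72$ and $(1+\Lambda M)/72$ respectively.
\end{enumerate}
\end{theorem}

If $(\tilde u,\tilde\mu)$ is an equilibrium for other data $(\tilde\eta,\tilde F,\tilde g)$, which need not be monotone or Lipschitz, then
\[
\alpha=\|\tilde\eta-\eta\|_1,\qquad\beta\le\|\tilde g-g\|_\infty+T\|\tilde F-F\|_\infty .
\]
The last factor $T$ is necessary, as one sees by adding a constant to $F$. Changing $f$ adds at most $2dT\|\tilde\gamma^*-\gamma^*\|_\infty$ to $\alpha$ and $T\|\tilde H-H\|_\infty$ to $\beta$, with suprema taken over the cube. Finally, $\|\dot u\|_\infty\le\|f\|_\infty+\|F\|_\infty+da_uR$. Hence Theorem~\ref{thm:reg} contains \cite[Theorem 4.1]{HCL}.

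The next three results are governed by the effective dimension
\[
d_*:=k+\frac{d-1}{2}.
\]
In them, $c,C>0$ depend only on $d,k,T,B$, and $Z$ is chosen in terms of the same quantities.

\begin{theorem}[Approximation error]\label{thm:approx}
Under Assumption~\ref{as:smooth}, for every $\eps\in(0,\frac12]$ there is $\Psi\in\NN(S_\eps,L_\eps)$ with $\sup_{\mathcal Z}\|\Psi-\Phi\|_\infty\le\eps$, where
\[
S_\eps=C\eps^{-d_*}\log^4(1/\eps),\qquad L_\eps=C\log^2(1/\eps).
\]
\end{theorem}

For $\eps>\frac12$, we use the class that corresponds to $\eps=\frac12$.

\begin{theorem}[Generalization error]\label{thm:gen}
Let Assumption~\ref{as:smooth} hold, and let $\rho$ be arbitrary.
\begin{enumerate}
\item[(i)] Algorithm~\ref{alg} with $\cF_j=\NN(S_{\eps_j},L_{\eps_j})$ and $\eps_*=\max\{n^{-1/\max(d_*,2)},\esol\}$ satisfies
\[
\cR(\widehat\Psi_n)\le C\big(n^{-2/\max(d_*,2)}\log^8n+\esol^2+\eopt\log n\big).
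\]
\item[(ii)] Let $\eps=n^{-1/(d_*+2)}$. If $\Psi$ minimizes the empirical squared loss over $\NN(S_\eps,L_\eps)$ up to $\eopt$, then
\[
\cR(\clip_Z\Psi)\le C\big(n^{-4/(d+2k+3)}\log^7n+\esol^2+\eopt\big).
\]
\end{enumerate}
\end{theorem}

Part (ii) shows that plain least squares already improves the exponent $1/(d+k+4)$ by a factor greater than two. Unless $(d,k)=(2,1)$, we have $d_*\ge2$, and the exponent in (i) is $4/(d+2k-1)$. The next theorem shows that this exponent is optimal.

\begin{theorem}[Lower bounds]\label{thm:lower}
Fix $d,k,T$, and let $B$ be large enough in terms of $d$ and $k$. Let $\mathfrak F$ be the set of families with $\cK=[0,1]^k$ that satisfy Assumption~\ref{as:smooth}, and let $\rho$ be uniform on $\mathcal Z$.
\begin{enumerate}
\item[(i)] Consider any estimator, possibly randomized, that adaptively selects $n$ pairs $(\eta,\kappa)$ and observes the exact solutions of \eqref{eq:mfg} on $[0,T]$. For some family in $\mathfrak F$, its excess risk is at least $c\,n^{-4/(d+2k-1)}$.
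\item[(ii)] If $\NN(S,L)$ approximates the flow map of every family in $\mathfrak F$ uniformly to accuracy $\eps\le\frac12$, then $SL\log(S/\eps)\ge c\,\eps^{-d_*}$.
\end{enumerate}
The families used in the proof also satisfy the hypotheses of \cite{HCL}.
\end{theorem}

So the curse of dimensionality cannot be avoided under smoothness assumptions of this kind. It disappears when the coefficients themselves are cheap to represent.

\begin{theorem}[Structured families]\label{thm:struct}
There is an absolute constant $c_0$ such that, under Assumption~\ref{as:struct}, for every $\eps\in(0,\frac12]$ the flow map is uniformly within $\eps$ of a network of size $\eps^{-1-q}(\Gamma\log(2/\eps))^{c_0}$ and depth $(\Gamma\log(2/\eps))^{c_0}$. With these classes, $Z=\Gamma$ and $\eps_*=\max\{n^{-1/2},\esol\}$, Algorithm~\ref{alg} satisfies, for every $\rho$,
\[
\cR(\widehat\Psi_n)\le C_q\Big(\frac{\Gamma^{c_0}}{n}+d\,\esol^2+d\,\eopt\log(\Gamma n)\Big),
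\]
where $C_q$ depends only on $q$.
\end{theorem}

\section{Examples}\label{sec:ex}

\noindent\textbf{Example 1: The Quadratic Benchmark.}
The high-dimensional test case of \cite{HCL} has $\A=[1,3]$, $\cK=[0,1]^d$ and
\[
f(x,a)=4\sum_{y\ne x}(a_y-2)^2,\qquad F(\mu)=\mu,\qquad g_\kappa(\mu)=\kappa+\mu .
\]
Here $\lambda=8$ and $L_F=L_g=\frac12$, so $\Lambda_*=1$ and $M_*=2$. For all $d$ and $T$, Theorem~\ref{thm:reg}(ii) gives
\[
\|\Phi(t,\eta,\kappa)-\Phi(t,\eta',\kappa')\|_\infty\le738\big(\|\eta-\eta'\|_1+\|\kappa-\kappa'\|_\infty\big).
\]
The couplings are affine, and $\gamma^*_y=2-\clip_1(p_y/8)$ is an exact ReLU network. The Hamiltonian $H=f(x,\gamma^*)+\gamma^*\cdot p$ requires $\mathcal O(d)$ multiplications, each of logarithmic cost (see Appendix~\ref{app:approx}). Hence Assumption~\ref{as:struct} holds with $q=\frac12$ and $\Gamma$ polynomial in $d$ and $T$. Up to solver and optimization errors, the excess risk is $\mathrm{poly}(d,T)/n$.

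\medskip\noindent\textbf{Example 2: Vanishing Rates.}
Keep the same couplings, but take $\A=[0,1]$ and $f(x,a)=\frac12|a|^2$. Now $H$ is not $C^2$ and vanishes for $p\ge0$, so the results of \cite{HCL} do not apply. Theorem~\ref{thm:reg}(i) holds with $\lambda=1$. Since $\gamma^*_y=\min\{1,(-p_y)_+\}$, Theorem~\ref{thm:struct} again gives risk $\mathrm{poly}(d,T)/n$.

\section{Conclusion}

We have found the worst-case Lipschitz constants of the flow map in the initial distribution and the terminal cost, up to an absolute factor. We have also found its minimax learning rate up to logarithms, and a class of families that can be learned at rate $1/n$ with polynomial constants. As in \cite{HCL}, the optimization error is left as a term in the bounds, and we do not show that gradient descent makes it small. Control costs that are merely convex, as in the cybersecurity model of \cite{HCL}, are not covered.

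\appendix

\section{Technical Proofs}\label{app:proofs}

\subsection{Proofs of Regularity Results}

Let $Q(t)$ be measurable generators with off-diagonal entries in $\A$, and let $P_{s,t}$ be their transition matrices. These are stochastic, so $P_{s,t}$ is nonexpansive for $\|\cdot\|_\infty$ and $P_{s,t}^\top$ for $\|\cdot\|_1$. Put $\omega:=da_l$. Then $Q=Q'+a_l\mathbf 1\mathbf 1^\top-\omega I$ with $Q'$ a generator. The middle term annihilates zero-sum vectors, and its range consists of constant vectors. Therefore
\begin{equation}\label{eq:mix}
\|P_{s,t}^\top m\|_1\le e^{-\omega(t-s)}\|m\|_1\ \text{ if }\textstyle\sum_xm_x=0,\qquad[P_{s,t}v]\le e^{-\omega(t-s)}[v].
\end{equation}

In the setting of Theorem~\ref{thm:reg}, write $v=\tilde u-u$, $m=\tilde\mu-\mu$ and $\bar\mu=(\mu+\tilde\mu)/2$. Define
\begin{gather*}
r_\mu:=\dot{\tilde\mu}-Q(\tilde u)^\top\tilde\mu,\qquad r_u:=\dot{\tilde u}+\sH(\tilde u)+F(\tilde\mu),\qquad r_T:=\tilde u(T)-g(\tilde\mu(T)),\\
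D(t):=\lambda\sum_x\bar\mu_x|\gamma^*(x,\Delta_x\tilde u)-\gamma^*(x,\Delta_xu)|^2 .
\end{gather*}

\begin{lemma}
We have
\begin{align}
\|m(t)\|_1&\le e^{-\omega t}\|m(0)\|_1+\int_0^te^{-\omega(t-s)}\Big(2\sqrt{dD/\lambda}+\|r_\mu\|_1\Big)ds,\label{eq:fw}\\
\|v(t)\|_\infty&\le\beta+L_g\|m(T)\|_1+L_F\int_0^T\|m\|_1\,ds,\label{eq:bw}\\
[v(t)]&\le e^{-\omega(T-t)}\big(\|r_T\|_\infty+L_g\|m(T)\|_1\big)+\int_t^Te^{-\omega(s-t)}\big(L_F\|m\|_1+\|r_u\|_\infty\big)ds,\label{eq:osc}\\
\tfrac{d}{dt}\langle v,m\rangle&\le-D+\|r_u\|_\infty\|m\|_1+[v]\|r_\mu\|_1,\qquad\langle v,m\rangle(T)\ge-\|r_T\|_\infty\|m(T)\|_1.\label{eq:dual}
\end{align}
\end{lemma}

\begin{proof}
Let $Q=Q(u)$ and $\tilde Q=Q(\tilde u)$. Then
\begin{equation}\label{eq:meq}
\dot m=\tfrac12(Q+\tilde Q)^\top m+(\tilde Q-Q)^\top\bar\mu+r_\mu ,
\end{equation}
and every term has zero sum. By the Cauchy--Schwarz inequality,
\[
\|(\tilde Q-Q)^\top\bar\mu\|_1\le2\sum_x\bar\mu_x\sum_{y\ne x}|\tilde Q_{xy}-Q_{xy}|\le2\sqrt{dD/\lambda}.
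\]
Duhamel's formula and \eqref{eq:mix} give \eqref{eq:fw}. Next, $\hat Q:=\int_0^1Q(u+sv)\,ds$ is a generator with rates in $\A$, and
\begin{equation}\label{eq:veq}
-\dot v=\hat Qv+F(\tilde\mu)-F(\mu)-r_u,\qquad v(T)=g(\tilde\mu(T))-g(\mu(T))+r_T .
\end{equation}
This gives \eqref{eq:bw} and \eqref{eq:osc} in the same way. Finally,
\begin{align*}
\tfrac d{dt}\langle v,m\rangle={}&\langle\tilde\mu,\sH(u)-\sH(\tilde u)+\tilde Qv\rangle+\langle\mu,\sH(\tilde u)-\sH(u)-Qv\rangle\\
&-\langle F(\tilde\mu)-F(\mu),m\rangle+\langle r_u,m\rangle+\langle v,r_\mu\rangle .
\end{align*}
The first line is at most $-D$ by \eqref{eq:coco}. The monotonicity of $F$ and $g$ then yields \eqref{eq:dual}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
(i) Let $Y=\max\{\alpha,\sup_t\|m\|_1\}$, $V=\sup_t\|v\|_\infty$ and $I=\int_0^TD$. By \eqref{eq:fw}, \eqref{eq:bw} and \eqref{eq:dual},
\[
Y\le\alpha+\sqrt{MI},\qquad V\le\beta+\Lambda Y,\qquad I\le\alpha V+\beta Y\le(\Lambda\alpha+2\beta)Y .
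\]
Young's inequality gives
\begin{equation}\label{eq:mbound}
\sup_t\|m(t)\|_1\le Y\le2\alpha+M(\Lambda\alpha+2\beta).
\end{equation}
Inserting this into the bound on $V$ proves (i).

(ii) Put $\Theta=1+\Lambda_*M_*$ and $\zeta=\omega/(8\Theta)$. Fix $t_0\in[0,T]$ and let $w(t)=e^{-\zeta|t-t_0|}$. Define
\[
\alpha_w=w(0)\|m(0)\|_1+\int_0^Tw\|r_\mu\|_1,\quad\beta_w=w(T)\|r_T\|_\infty+\int_0^Tw\|r_u\|_\infty,\quad I=\int_0^Tw^2D .
\]
Using the norm $N(h)=\max\{\|h\|_{L^\infty},\sqrt\omega\,\|h\|_{L^2}\}$, let $Y=\max\{\alpha_w,N(w\|m\|_1)\}$ and $V=N(w[v])$.

Since $\zeta\le\omega/2$, we have $w(t)e^{-\omega|t-s|}\le w(s)e^{-\omega|t-s|/2}$. Let $\chi$ be the kernel $e^{-\omega t/2}\mathbf 1_{t\ge0}$ or its reflection. Every translate of $\chi$ has $N$-norm at most $1$, and $N(\chi*h)\le2\omega^{-1/2}\|h\|_{L^2}$ by Young's convolution inequality. Multiply \eqref{eq:fw} and \eqref{eq:osc} by $w$. As $16d/(\lambda\omega)=M_*$ and $L_g+2L_F/\omega\le\Lambda_*$, we obtain
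\[
Y\le\alpha_w+\sqrt{M_*I},\qquad V\le\beta_w+\Lambda_*Y .
\]
Now integrate $\frac d{dt}(w^2\langle v,m\rangle)$, using \eqref{eq:dual} and $|\dot w|\le\zeta w$. This gives
\[
I\le\alpha_wV+\beta_wY+\frac{2\zeta}{\omega}VY\le\Big(\Lambda_*\alpha_w+\frac94\beta_w\Big)Y+\frac{\Lambda_*}{4\Theta}Y^2 .
\]
Consequently,
\[
Y^2\le2\alpha_w^2+2M_*I\le\Big(2\Theta\alpha_w+\frac92M_*\beta_w\Big)Y+\frac12Y^2,
\]
and so
\[
\|m(t_0)\|_1\le Y\le4\Theta\alpha_w+9M_*\beta_w .
\]
Taking $t_0=T$ gives $L_g\|m(T)\|_1\le9\Theta(\Lambda_*\alpha+\beta)$. Integrating in $t_0$ instead, and using $\int e^{-\zeta|t-t_0|}dt_0\le2/\zeta$, gives
\[
L_F\int_0^T\|m\|_1\le\frac{16\Theta L_F}{\omega}(4\Theta\alpha+9M_*\beta)\le72\Theta^2(\Lambda_*\alpha+\beta).
\]
Part (ii) now follows from \eqref{eq:bw}.

(iii) The map $\mathsf S(\mu):=(1-\mu_2,\mu_1,0,\dots,0)$ is $1$-Lipschitz. It is monotone because its linear part is skew. For small $\eps_1,\eps_2\ge0$, take
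\begin{gather*}
F=L_F\mathsf S,\qquad g=L_g\mathsf S+\eps_2e_2,\qquad\eta=\eps_1e_1+(1-\eps_1)e_2,\\
f(x,a)=\tfrac\lambda2|a|^2+\sum_{y\neq x}c_{xy}a_y ,
\end{gather*}
where $c_{2y}=0$ for $y\ge3$ and $c_{xy}=1$ otherwise. While $\|u\|_\infty$ is small, the only jumps are from $2$ to $y\ge3$, at rate $(u_2-u_y)_+/\lambda$. The system is therefore solved by $\mu_1\equiv\eps_1$, $u_y\equiv0$ for $y\ge3$, and
\begin{gather*}
-\dot u_2=L_F\eps_1-\frac{d-2}{2\lambda}u_2^2,\qquad u_2(T)=L_g\eps_1+\eps_2,\qquad\dot\mu_2=-\frac{d-2}{\lambda}u_2\mu_2,\\
u_1(t)=L_g(1-\mu_2(T))+L_F\int_t^T(1-\mu_2)\,ds,
\end{gather*}
with the remaining mass spread equally over the states $y\ge3$. Indeed, $u_2\ge0$ and $u=\mathcal O(\eps_1+\eps_2)$. Put $b(t)=L_g+L_F(T-t)\ge\Lambda(1-t/T)$. Up to errors $\mathcal O(\eps_1^2+\eps_2^2)$, we have $u_2=\eps_1b+\eps_2$ and
\[
u_1(0)=\Lambda\eps_1-\int_0^Tb\,\dot\mu_2=\Lambda\eps_1+\frac{d-2}{\lambda}\int_0^Tb\,(\eps_1b+\eps_2)\ge\Big(\Lambda+\frac{\Lambda^2M}{36}\Big)\eps_1+\frac{\Lambda M}{24}\eps_2 ,
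\]
where we used $d-2\ge d/3$. For $\eps_1=\eps_2=0$ we have $u\equiv0$. The first claim follows by taking $\eps_2=0$, since $\|\eta-e_2\|_1=2\eps_1$. Taking $\eps_1=0$ and using both $u_1(0)$ and $u_2(0)$ gives the lower bound $\max\{1,\Lambda M/24\}$, which implies the second.
\end{proof}

For the rest of this appendix, $c$ and $C$ depend only on $d,k,T,B$. The next lemma is a version of the $C^{1,1}$ regularity in \cite{CP} that is uniform over our class.

\begin{lemma}\label{lem:u0}
Under Assumption~\ref{as:smooth}, each component of $(\eta,\kappa)\mapsto\Phi(0,\eta,\kappa)$ is $C$-regular.
\end{lemma}

\begin{proof}
Boundedness is clear, and the Lipschitz bound was noted after Theorem~\ref{thm:reg}. Fix $\kappa$, and let $(u^\pm,\mu^\pm)$ be the solutions started from $\eta\pm h$. By Theorem~\ref{thm:reg}(i) and \eqref{eq:mbound}, they differ by at most $C|h|$. The right-hand sides in \eqref{eq:mfg} are sums of regular coefficients and of their products with coordinates of $\mu$. Their second differences on the convex set $\{2[v]\le R\}\times\cP$ are therefore at most $C$ times the squared increment. It follows that the average of $(u^+,\mu^+)$ and $(u^-,\mu^-)$ has $\alpha+\beta\le C|h|^2$ relative to the game started from $\eta$. Apply Theorem~\ref{thm:reg}(i) to this average.
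\end{proof}

\subsection{Proof of the Approximation Guarantee}\label{app:approx}

We build networks as acyclic \emph{circuits} of affine and ReLU gates. The size of a circuit bounds its numbers of gates and wires and the absolute values of its weights, so sizes add when circuits are combined. The identity $z=z_+-(-z)_+$ carries a value through a layer. Hence a circuit of size $S$ and depth $L$ is realized by a network of size $\mathcal O(SL)$ and depth $L$.

We use the following building blocks.
\begin{itemize}
\item The minimum of $N$ numbers has an exact circuit of size $\mathcal O(N)$. The list of their partial sums has one of size $\mathcal O(N\log N)$, by repeated doubling. Both have depth $\mathcal O(\log N)$.
\item For $r\ge1$, multiplication on $[-r,r]^2$ is computed to accuracy $\delta$ by $\mathcal O(\log(2r/\delta))$ gates and wires, with weights $\mathcal O(r^2)$ \cite[Proposition 3 and its proof]{Ya}.
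\item For $m\in\R^d$, put $s_0=0$, $s_d=1$, and $s_x=\min\{1,\sum_{y\le x}(m_y)_+\}$ for $0<x<d$. Then $\pi(m)_x:=s_x-s_{x-1}$ is an exact circuit. It maps $\R^d$ to $\cP$, fixes $\cP$, and satisfies $\|\pi(m)-\pi(m')\|_1\le2d^2\|m-m'\|_\infty$.
\end{itemize}
We write $\sH^c$ and $Q^c$ for $\sH$ and $Q$ with $\Delta_xv$ replaced by $\clip_R\Delta_xv$. Throughout, $\delta\in(0,\frac12]$.

The first lemma separates the work that depends on $\kappa$ from the work that depends on $z$.

\begin{lemma}\label{lem:encdec}
Let $\psi$ be $C$-regular on $\Omega\times\cK$. There are a circuit $\mathsf E$ of size $C\delta^{-d_*}$ and a circuit $\mathsf D$ of size $C\delta^{-(d-1)/2}\log(1/\delta)$, both of depth $C\log(1/\delta)$, such that $|\mathsf D(z,\mathsf E(\kappa))-\psi_\kappa(z)|\le C\delta$ on $\Omega\times\cK$.
\end{lemma}

\begin{proof}
In suitable affine coordinates $s\in\R^{d-1}$, the set $\Omega$ is $[0,1]^{d-1}$ or $\{0\le s_1\le\dots\le s_{d-1}\le1\}$. Let $l=\lceil\delta^{-1/2}\rceil$. Both sets are unions of cells of the Freudenthal triangulation, which is cut out by the hyperplanes $ls_x\in\mathbb Z$ and $l(s_x-s_y)\in\mathbb Z$. Let $z_1,\dots,z_N$ be the nodes in $\Omega$, so that $N\le C\delta^{-(d-1)/2}$. Their hat functions $\varphi_i$ are translates of the exact circuit
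\[
\big(1-l\max\{0,s_1,\dots,s_{d-1}\}+l\min\{0,s_1,\dots,s_{d-1}\}\big)_+ .
\]
The functions $C|z|^2\pm\psi_\kappa(z)$ are continuous and midpoint convex, hence convex. By Jensen's inequality,
\[
\Big|\psi_\kappa(z)-\sum_i\varphi_i(z)\psi_\kappa(z_i)\Big|\le C\sum_i\varphi_i(z)|z_i-z|^2\le C\delta .
\]
Take a $\delta$-net $\cK'\subset\cK$ with at most $C\delta^{-k}$ points. Let $C_1$ be the Lipschitz constant of $\psi$ in $\kappa$, and use McShane's formula
\[
\mathsf E_i(\kappa):=\min_{\kappa'\in\cK'}\{\psi_{\kappa'}(z_i)+C_1\|\kappa-\kappa'\|_\infty\}.
\]
Then $0\le\mathsf E_i(\kappa)-\psi_\kappa(z_i)\le2C_1\delta$. Let $\mathsf D$ compute $\sum_i\varphi_i(z)\mathsf E_i$, with each product evaluated to accuracy $\delta/N$.
\end{proof}

The second lemma integrates an ODE in small depth. Given $G\ge1$, divide $[0,T]$ into $\lceil2GT\rceil$ equal blocks, and each block into $\lceil1/\delta\rceil$ equal steps. Denote the step by $\tau$ and the grid points by $t_i=i\tau$. Note that $2G\tau\le\delta$.

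\begin{lemma}\label{lem:ode}
For each step $i$, let $b_i:\R^e\to\R^e$ be bounded by $G$ and $G$-Lipschitz in the sup norm. Let $\hat b_i$ be a circuit, possibly with further inputs held fixed, such that $\|\hat b_i-b_i\|_\infty\le G\delta$ on $\R^e$. There is a circuit that maps $y(0)$ to the grid values of a piecewise linear curve $y$ with
\[
\|y(t_{i+1})-y(t_i)\|_\infty\le\delta,\qquad\|\dot y-b_i(y)\|_\infty\le6G\delta\ \text{ on }(t_i,t_{i+1}).
\]
It consists of $\lceil2GT\rceil\lceil\log_2(1/\delta)\rceil$ rounds. Each round evaluates $\lceil1/\delta\rceil$ of the $\hat b_i$ in parallel and forms partial sums.
\end{lemma}

\begin{proof}
We treat the blocks in order, and describe the first. For a list of slopes $z=(z_i)$, let $(\mathcal Tz)_i=b_i(y(0)+\tau\sum_{l<i}z_l)$. The block has length at most $1/(2G)$, so $\mathcal T$ is a $\frac12$-contraction in the sup norm. Its fixed point satisfies $\|z^*\|_\infty\le G$. Start from $z=0$ and iterate $\lceil\log_2(1/\delta)\rceil$ times with $\hat b_i$ in place of $b_i$. The result satisfies $\|z\|_\infty\le2G$ and $\|z-z^*\|_\infty\le3G\delta$. Hence $\|z-\mathcal Tz\|_\infty\le5G\delta$. Let $y$ have slopes $z_i$. It moves by at most $2G\tau\le\delta$ in one step, which changes $b_i(y)$ by at most $G\delta$.
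\end{proof}

To return to continuous time, suppose that $u$ is $G$-Lipschitz and that $\|\hat u_i-u(t_i)\|_\infty\le\eps'$ for all $i$. Then, taking the minimum coordinatewise,
\begin{equation}\label{eq:readout}
\big\|\min_i\{\hat u_i+G|t-t_i|\mathbf 1\}-u(t)\big\|_\infty\le\eps'+2G\tau\le\eps'+\delta .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
The equilibrium $y=(u,\mu)$ solves the initial value problem
\[
\dot y=b(y),\qquad y(0)=(\Phi(0,\eta,\kappa),\eta),
\]
where
\[
b(v,m):=\big(-\sH^c_\kappa(v)-F_\kappa(\pi(m)),\;Q^c_\kappa(v)^\top\pi(m)\big).
\]
This field is bounded by $C$ and $C$-Lipschitz on $\R^{2d}$. Apply Lemma~\ref{lem:encdec} to every coefficient and, by Lemma~\ref{lem:u0}, to the components of $\Phi(0,\cdot,\cdot)$. Evaluate all the circuits $\mathsf E(\kappa)$ once, at a total cost of $C\delta^{-d_*}$. Given their outputs, both $y(0)$ and $b$ are computed to accuracy $C\delta$ by circuits of size $C\delta^{-(d-1)/2}\log(1/\delta)$ and depth $C\log(1/\delta)$.

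Apply Lemma~\ref{lem:ode} with a large constant $G$. By Gronwall's inequality, the resulting curve is within $C\delta$ of $(u,\mu)$. Then \eqref{eq:readout} gives a circuit within $C\delta$ of $\Phi$ on $\mathcal Z$. Its depth is at most $C\log^2(1/\delta)$. Since $k\ge1$, its size is at most
\[
C\delta^{-d_*}+C\delta^{-1-(d-1)/2}\log^2(1/\delta)\le C\delta^{-d_*}\log^2(1/\delta).
\]
Take $\delta=\eps/C$ and convert the circuit into a network.
\end{proof}

\subsection{Proofs of Generalization Guarantees}

For $\eps\le Z$, the class $\NN(S,L)$ has an $\eps$-net, in the sup norm on $[-Z,Z]^{1+d+k}$, whose cardinality has logarithm at most
\begin{equation}\label{eq:entropy}
C_0\,SL\log(2SZ/\eps).
\end{equation}
Here and below, $C_0$ is an absolute constant. This is the standard count of \cite[Lemma 5]{SH}: there are $(2S)^{\mathcal O(S)}$ sparsity patterns, and for each of them the output is $Z(2S)^{\mathcal O(L)}$-Lipschitz in at most $S$ parameters from $[-S,S]$.

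Let $\rho_n$ be the empirical measure of the inputs. Every finite set $\mathcal U$ of $[0,1]$-valued measurable functions satisfies
\begin{equation}\label{eq:max}
\E\max_{h\in\mathcal U}\big(\rho(h)-2\rho_n(h)\big)\le\frac{2\log|\mathcal U|}{n}.
\end{equation}
Indeed, $e^{-h}\le1-h/2$ gives $\E\exp\big(\frac n2(\rho(h)-2\rho_n(h))\big)\le1$. Sum over $h$ and apply Jensen's inequality.

\begin{lemma}\label{lem:multi}
Suppose that each $\cF_j$ contains a function uniformly within $\eps_j$ of $\Phi$, and has an $\eps_j$-net of cardinality $e^{\mathcal H_j}$. Then Algorithm~\ref{alg} satisfies
\[
\cR(\widehat\Psi_n)\le C_0\,d\,\Big(\eps_*^2+\frac1n\sum_{j=1}^J\eps_j^2\mathcal H_j+J\eopt\Big).
\]
\end{lemma}

\begin{proof}
Let $1\le j\le J$. Since $\esol\le\eps_j$, the minimal empirical loss at level $j$ is zero, so the loss of $\Psi_j$ is at most $\eopt$. A sample at which $\|\Psi_j-\Phi\|_\infty>4\eps_j$ has loss at least $\eps_j^2$. Such samples therefore have $\rho_n$-measure at most $\eopt/\eps_j^2$. If $\Psi'$ is a net point within $\eps_j$ of $\Psi_j$, then
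\[
A_j:=\{\|\Psi_j-\Phi\|_\infty>6\eps_j\}\subset\{\|\Psi'-\Phi\|_\infty>5\eps_j\}\subset\{\|\Psi_j-\Phi\|_\infty>4\eps_j\}.
\]
Applying \eqref{eq:max} to the indicators of the middle sets gives
\[
\E\rho(A_j)\le2\mathcal H_j/n+2\eopt/\eps_j^2 .
\]
The set $A_0$, defined in the same way, is empty. Outside $A_{j-1}\cup A_j$, we have $\|\Psi_j-\Psi_{j-1}\|_\infty\le18\eps_j$, so the $j$th clip is inactive. At a point that lies in no $A_j$, the sum telescopes to $\Psi_J$, and the error is at most $6\eps_J\le12\eps_*$. If $A_j$ is the first set that contains the point, then the first $j-1$ terms sum to $\Psi_{j-1}$. The error is then at most $6\eps_{j-1}+18\sum_{i\ge j}\eps_i=48\eps_j$. Thus
\[
\|\widehat\Psi_n-\Phi\|_\infty^2\le144\eps_*^2+48^2\sum_{j=1}^J\eps_j^2\mathbf 1_{A_j}.
\]
Integrate, and use $|\cdot|^2\le d\|\cdot\|_\infty^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
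(i) We have $J\le C\log n$. By Theorem~\ref{thm:approx} and \eqref{eq:entropy}, $\mathcal H_j\le C\eps_j^{-d_*}\log^7n$ for $j\le J$. Also, $\eps_j^{2-d_*}\le Cn^{1-2/\max(d_*,2)}$ for $j\le J$. Lemma~\ref{lem:multi} gives the claim.

(ii) Compare $\Psi$ with the network of Theorem~\ref{thm:approx}. Since clipping does not increase the distance to $\Phi$,
\[
\rho_n(|\clip_Z\Psi-\Phi|^2)\le C(\eps^2+\esol^2+\eopt).
\]
Apply \eqref{eq:max} to the functions $|\clip_Z\Psi'-\Phi|^2/(4dZ^2)$, with $\Psi'$ ranging over an $\eps$-net. This bounds the risk by $C(\eps^2+\esol^2+\eopt+n^{-1}\eps^{-d_*}\log^7n)$. Finally, $\eps^2=n^{-1}\eps^{-d_*}=n^{-4/(d+2k+3)}$.
\end{proof}

\subsection{Proof of the Lower Bounds}

We use the classical construction with many disjoint bumps. The task is to show that each bump in the terminal cost changes the equilibrium on its own set of inputs only, and that it does so at all times.

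\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: the families.}
Take $\A$ and $f$ as in Example 1, and $F=0$. Then $H(x,p)=\sum_y(2p_y-p_y^2/16)$ for $\|p\|_\infty\le8$. Since $\min f=0$, a terminal cost with values in $[0,\frac54]$ produces value functions with values in $[0,\frac54]$. We take $R=3$.

For the terminal cost $g(\mu)=\mu$, let $\Xi(\eta)$ be the equilibrium distribution at time $T$. The map $\Xi$ is Lipschitz by \eqref{eq:mbound}. Since $(u,\mu)(T)=(\Xi(\eta),\Xi(\eta))$, Gronwall's inequality backward in time gives $|\eta-\eta'|\le C|\Xi(\eta)-\Xi(\eta')|$.

Let $r\in(0,1]$. Take the product of a maximal $2Cr$-separated subset of $\cP$ and a maximal $2r^2$-separated subset of $\cK$. This gives $N\ge cr^{-2d_*}$ points $(\eta_i,\kappa_i)$. With $\varphi(z)=(1-|z|^2)_+^2$, put
\[
h_i(\mu,\kappa):=\frac{r^2}{4}\,\varphi\Big(\frac{\mu-\Xi(\eta_i)}{r}\Big)\,\varphi\Big(\frac{\kappa-\kappa_i}{r^2}\Big).
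\]
The sets $O_i=\{h_i>0\}$ are disjoint. For $\xi\in\{0,1\}^N$, let
\[
g^\xi_\kappa(\mu):=\mu+e_1\sum_i\xi_ih_i(\mu,\kappa),
\]
and let $\Phi^\xi$ be the corresponding flow map. The sum takes values in $[0,\frac14]$ and is $\frac12$-Lipschitz in $\mu$, so $g^\xi_\kappa$ is monotone. It is also $C^{1,1}$ in $\mu$ and Lipschitz in $\kappa$, uniformly in $r$ and $\xi$. These families therefore belong to $\mathfrak F$ and satisfy the hypotheses of \cite{HCL}. We write $\Phi^0$ for the case $\xi=0$, and $\Phi^i$ for the case in which only the $i$th bump is present.

\emph{Step 2: locality.}
The sets $U_i:=\{(\eta,\kappa):(\Xi(\eta),\kappa)\in O_i\}$ are disjoint. Suppose first that $(\eta,\kappa)$ lies in no $U_i$ with $\xi_i=1$. Then the unperturbed solution satisfies the terminal condition for $g^\xi$, so it is the solution for $g^\xi$ by uniqueness.

Now suppose that $(\eta,\kappa)\in U_i$ and $\xi_i=1$. Let $\nu$ be the terminal distribution when only the $i$th bump is present. If $(\nu,\kappa)\notin O_i$, that solution would also solve the unperturbed game. This would give $\nu=\Xi(\eta)$, contradicting $(\eta,\kappa)\in U_i$. So $(\nu,\kappa)\in O_i$, where all other bumps vanish, and that solution is also the solution for $g^\xi$.

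Hence, on $U_i$, the solution depends only on $\xi_i$. Outside $\bigcup_iU_i$, it does not depend on $\xi$.

\emph{Step 3: separation.}
Fix $(\eta,\kappa)\in U_i$, and let $(v,m)$ be the difference between the solutions with and without the $i$th bump. By \eqref{eq:veq}, $-\dot v=\hat Qv$. Since $\|\hat Qv\|_\infty\le6d[v]$, we get $[v(s)]\le C[v(t)]$ for all $s,t$. By \eqref{eq:meq}, $\|m(T)\|_1\le C[v(t)]$ as well. Moreover,
\[
v(T)=m(T)+e_1h_i(\Xi(\eta)+m(T),\kappa),
\]
and $h_i$ is $\frac12$-Lipschitz in $\mu$. It follows that $h_i(\Xi(\eta),\kappa)\le C[v(t)]$ for every $t$. As $\Xi$ is Lipschitz, $h_i(\Xi(\eta),\kappa)\ge cr^2$ whenever $|\eta-\eta_i|\le cr$ and $|\kappa-\kappa_i|\le r^2/2$. Therefore
\begin{equation}\label{eq:sep}
\|\Phi^i-\Phi^0\|_\infty\ge cr^2\quad\text{on a subset of }[0,T]\times U_i\text{ of $\rho$-measure at least }cr^{2d_*}.
\end{equation}

\emph{Step 4: conclusion.}
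For (i), take $r=c\,n^{-1/(2d_*)}$ with $c$ so small that $N\ge2n$, and draw $\xi$ uniformly. By Step 2, each query reveals at most one bit of $\xi$. Given the observations and the estimator's own randomness, at least $N/2$ bits remain uniform. For each of them, \eqref{eq:sep} and the inequality $\frac12(|z-a|^2+|z-b|^2)\ge\frac14|a-b|^2$ show that $[0,T]\times U_i$ contributes at least $cr^4r^{2d_*}$ to the conditional risk. The risk averaged over $\xi$ is thus at least $cr^4=c\,n^{-2/d_*}$.

For (ii), we may assume that $\eps$ is small. Take $r^2=C\eps$ with $C$ large. By Step 2 and \eqref{eq:sep}, the $2^N$ maps $\Phi^\xi$ are pairwise more than $4\eps$ apart. Any $\eps$-net of $\NN(S,L)$ then has at least $2^N$ points. Compare this with \eqref{eq:entropy}.
\end{proof}

\section{Picard Iteration for Structured Families}\label{app:picard}

Here we prove Theorem~\ref{thm:struct}. Assumption~\ref{as:struct} is in force, and $P$ denotes any quantity bounded by an absolute power of $\Gamma$. Fix $(\eta,\kappa)$. A \emph{flow} is a continuous map $m:[0,T]\to\cP$, and we write $\|m\|:=\sup_t\|m(t)\|_1$. Let $u^m$ solve (HJB) with $m$ in place of $\mu$, and let $\cB(m)$ solve (KFP) with $u^m$ in place of $u$. Note that $2\|u^m\|_\infty\le R-2$. We enlarge $M$ and $\Lambda$ so that both are at least $1$, and set $\theta:=1/(8M^2\Lambda^2)$.

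\begin{lemma}\label{lem:picard}
Let $m_j$ and $b_j$, $j\ge-1$, be flows with $\|b_j-\cB(m_j)\|\le\delta'$. Suppose that $m_0=b_{-1}$ and that $m_{j+1}=(1-\theta)m_j+\theta b_j$ for $j\ge0$. Then, for $j\ge0$,
\[
\sup_t\|u^{m_j}(t)-\Phi(t,\eta,\kappa)\|_\infty\le P\,(e^{-\theta j/4}+\delta').
\]
\end{lemma}

\begin{proof}
For a flow $m$, define the linear functional
\[
A_m(\nu):=\int_0^T\langle F(m),\nu\rangle\,dt+\langle g(m(T)),\nu(T)\rangle .
\]
Then $(A_{m'}-A_m)(m'-m)\ge0$. In the norm dual to $\|\cdot\|$, we have $\|A_{m'}-A_m\|_*\le\Lambda\|m'-m\|$.

A Markov control $a$ has a law $\mu^a$, started from $\eta$, and an effort $w^a=\int_0^T\sum_x\mu^a_xf(x,a(t,x))\,dt$. Let $\mathcal C$ be the convex hull of the pairs $(w^a,\mu^a)$. For $z=(w,\nu)\in\mathcal C$, define the gap
\[
\cG(m,z):=w+A_m(\nu)-\langle\eta,u^m(0)\rangle .
\]
For $z=(w^a,\mu^a)$, differentiating $\langle\mu^a,u^m\rangle$ gives
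\begin{align*}
\cG(m,z)&=\int_0^T\sum_x\mu^a_x\big(f(x,a)+a\cdot\Delta_xu^m-H(x,\Delta_xu^m)\big)dt\\
&\ge\frac\lambda2\int_0^T\sum_x\mu^a_x|a-\gamma^*(x,\Delta_xu^m)|^2dt .
\end{align*}
As in the proof of \eqref{eq:fw}, Duhamel's formula for the generator $Q(u^m)$ bounds $\|\mu^a-\cB(m)\|^2$ by $4dT$ times the last integral. Since $\cG$ is affine in $z$, convexity yields
\begin{equation}\label{eq:growth}
\|\nu-\cB(m)\|^2\le2M\,\cG(m,z),\qquad z=(w,\nu)\in\mathcal C .
\end{equation}

Let $z(m)\in\mathcal C$ correspond to the optimal control against $m$. Its flow is $\cB(m)$, and $\cG(m,z(m))=0$. The quantity $\cG(m',z)-\cG(m,z)-(A_{m'}-A_m)(\nu)$ does not depend on $z$. Evaluating it at $z(m')$, and using \eqref{eq:growth} and Young's inequality, we get
\begin{equation}\label{eq:smooth}
\cG(m',z)\le\cG(m,z)+(A_{m'}-A_m)(\nu-\cB(m))+\tfrac M2\|A_{m'}-A_m\|_*^2 .
\end{equation}

Define $z_j=(w_j,\nu_j)\in\mathcal C$ by $z_0=z(m_{-1})$ and $z_{j+1}=(1-\theta)z_j+\theta z(m_j)$. By induction, $\|\nu_j-m_j\|\le\delta'$. Put $E_j=\cG(m_j,z_j)$ and $s_j=b_j-m_j$, so that $m_{j+1}-m_j=\theta s_j$. Then
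\[
\|s_j-(\cB(m_j)-\nu_j)\|\le2\delta',\qquad\|s_j\|^2\le4ME_j+8\delta'^2,
\]
where the second bound uses \eqref{eq:growth}. We also have
\[
\cG(m_j,z_{j+1})=(1-\theta)E_j,\qquad\nu_{j+1}-\cB(m_j)=(1-\theta)(\nu_j-\cB(m_j)),
\]
and monotonicity gives $(A_{m_{j+1}}-A_{m_j})(s_j)\ge0$. Hence \eqref{eq:smooth} implies
\begin{align*}
E_{j+1}&\le(1-\theta)E_j+2\theta\Lambda\delta'\|s_j\|+\tfrac12M\theta^2\Lambda^2\|s_j\|^2\\
&\le(1-\theta)E_j+\theta\Big(\frac{\|s_j\|^2}{8M}+16M\Lambda^2\delta'^2\Big)\\
&\le(1-\tfrac\theta2)E_j+17\theta M\Lambda^2\delta'^2 .
\end{align*}
Since $E_0\le R$, it follows that $E_j\le Re^{-\theta j/2}+34M\Lambda^2\delta'^2$. Finally, apply Theorem~\ref{thm:reg}(i) to the pair $(u^{m_j},\cB(m_j))$. It has $\alpha=0$ and $\beta\le\Lambda\|\cB(m_j)-m_j\|\le\Lambda(\delta'+\sqrt{2ME_j})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:struct}]
\emph{Step 1: one best response.}
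For $\bar m\in\cP$ and $\bar v\in\R^d$, consider the vector fields
\[
v\mapsto\sH^c(v)+F(\bar m),\qquad\nu\mapsto Q^c(\bar v)^\top\clip_2\nu .
\]
For some $G\le P$, they are bounded by $G$ and $G$-Lipschitz. Enlarging $G$, we can also compute them to accuracy $G\delta$ by circuits of size $P\delta^{-q}\log(1/\delta)$ and depth $P\log(1/\delta)$, with $\kappa$ and $\bar m$ or $\bar v$ as further inputs. We use the grid of Lemma~\ref{lem:ode}. Call a flow \emph{admissible} if it is piecewise linear on this grid, with increments at most $2d^2\delta$ in $\|\cdot\|_1$. Admissible flows form a convex set.

Let $m$ be admissible, and given by its grid values. Apply Lemma~\ref{lem:ode} backward in time to the first field, with $\bar m=m(t_i)$ on the $i$th step. Start from the network approximation of $g(m(T))$. The resulting curve $\hat u$ satisfies
\[
\|\dot{\hat u}+\sH^c(\hat u)+F(m)\|_\infty\le P\delta,\qquad\|\hat u(T)-u^m(T)\|_\infty\le\delta .
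\]
As long as $\|\hat u-u^m\|_\infty\le1$, the clipping is inactive. On that interval, $\hat u-u^m$ solves a linear equation driven by a generator, as in \eqref{eq:veq}, and is therefore at most $P\delta$. If $P\delta<1$, continuity shows that the interval is all of $[0,T]$.

Next, apply Lemma~\ref{lem:ode} forward from $\eta$ to the second field, with $\bar v=\hat u(t_i)$. Since $\gamma^*$ is $1/\lambda$-Lipschitz, the resulting curve $\hat\nu$ satisfies
\[
\|\dot{\hat\nu}-Q(u^m)^\top\clip_2\hat\nu\|_1\le P\delta .
\]
The clipping is inactive while $\|\hat\nu-\cB(m)\|_1\le1$, and transposed transition matrices are nonexpansive in $\|\cdot\|_1$. The same continuity argument gives $\|\hat\nu-\cB(m)\|\le P\delta$. Let $b$ be the piecewise linear interpolant of the points $\pi(\hat\nu(t_i))$. Then $b$ is admissible and $\|b-\cB(m)\|\le P\delta$. The constants are the same for all admissible $m$.

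\emph{Step 2: the network.}
Start from $m_{-1}\equiv\eta$, and use Step 1 to carry out the iteration of Lemma~\ref{lem:picard} up to $j=\lceil4\theta^{-1}\log(1/\delta)\rceil$. All iterates are admissible, so the lemma applies with $\delta'=P\delta$. One more backward solve, followed by \eqref{eq:readout}, gives a circuit within $P\delta$ of $\Phi$. This circuit does not depend on $(t,\eta,\kappa)$, which enter only as inputs. Its size is at most $P\delta^{-1-q}\log^3(1/\delta)$, and its depth is at most $P\log^3(1/\delta)$. Taking $\delta=\eps/P$ proves the approximation claim.

\emph{Step 3: the risk.}
Put $\bar\eps_j=\min\{\eps_j,\frac12\}$. By \eqref{eq:entropy}, $\eps_j^2\mathcal H_j\le P\,\bar\eps_j^{\,1-q}\log^{C_0}(2/\bar\eps_j)$. Since $q<1$, the sum of these terms over all $j\ge1$ is at most $C_qP$. Also, $\eps_*^2\le n^{-1}+\esol^2$ and $J\le\log_2(\Gamma n)$. Lemma~\ref{lem:multi} now gives the risk bound for the network classes constructed in Step 2. These are the classes used in Algorithm~\ref{alg}, and we take $c_0$ large enough to bound their size, their depth and the last constant $P$.
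\end{proof}

\end{document}
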